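# A SUPERLINEARLY CONVERGENT SHIFTED BFGS INTERIOR POINT ALGORITHM FOR CONVEX PROBLEMS WITH STRICT COMPLEMENTARITY AND SECOND ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Gilbert, and Jan-Jégou proved that a feasible BFGS interior point algorithm converges q-superlinearly when the barrier parameter μ is fixed and one of the problem functions is strongly convex. They asked whether either restriction can be removed. We remove both for a modified algorithm, which applies the BFGS formula to a shifted matrix and then clips its spectrum. The algorithm converges globally on convex problems with locally Lipschitz gradients, a strictly feasible point, and a nonempty bounded solution set. Suppose also that the Hessians are Hölder continuous at the limit point. For fixed μ, convergence is then q-superlinear if the Hessian of the barrier function is nonsingular there. Under strict complementarity and second order sufficiency, the overall algorithm eventually reduces μ at every iteration, with a unit step and one evaluation of the gradients. Its iterates tend to the analytic center of the primal-dual optimal set, and their distance to this set tends to zero q-superlinearly. The Hessian of the Lagrangian may be singular and the active gradients may be dependent.

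**Key words.** analytic center, BFGS update, convex programming, degeneracy, interior point algorithm, superlinear convergence

**AMS subject classifications.** 90C25, 90C51, 90C53

## 1. Introduction.

We study the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, the $m\ge1$ components $c_i$ of $c$ are concave, and only first derivatives can be computed. Write $z=(x,\lambda)$ and $\ell(z)=f(x)-\lambda^\top c(x)$. Derivatives of $\ell$ are taken with respect to $x$. The columns of $\nabla c$ are the gradients $\nabla c_i$. We set $C=\operatorname{diag}(c_i)$, $\Lambda=\operatorname{diag}(\lambda_i)$, and $e=(1,\dots,1)^\top$.

Feasible primal-dual methods work in $\mathcal Z=\{z:c(x)>0,\ \lambda>0\}$. For values $\mu>0$ tending to zero, they approximately solve

$$F_\mu(z):=\begin{pmatrix}\nabla\ell(z)\\ C(x)\lambda-\mu e\end{pmatrix}=0,\qquad z\in\mathcal Z. \tag{1.2}$$

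The search direction $d=(d^x,d^\lambda)$ is given by

$$\begin{pmatrix}N&-\nabla c(x)\\ \Lambda\nabla c(x)^\top&C(x)\end{pmatrix}d=-F_\mu(z), \tag{1.3}$$

where $N$ is a positive definite substitute for $\nabla^2\ell$.

Armand, Gilbert, and Jan-Jégou [3] generate $N$ by the BFGS formula and assume that one of $f,-c_1,\dots,-c_m$ is strongly convex. Their main result, [3, Theorem 4.4], is q-superlinear convergence for fixed $\mu$. For $\mu\to0$ they prove convergence to the analytic center under strict complementarity, without a rate [3, Theorem 5.3]. Their last section asks for a theory without strong convexity, and for an algorithm that converges q-superlinearly while updating $\mu$ at every step. Their infeasible method [4] keeps both restrictions in its rate result.

Several related results are available. The local theory of quasi-Newton interior point methods in [16, 23] assumes independent active gradients. With exact second derivatives, this assumption is removed in [20, 21], and dynamic updates of $\mu$ are analyzed in [2]. Fernández [10] obtains local superlinear convergence of a quasi-Newton stabilized SQP method without constraint qualifications. More recently, Ding, Jin, Yang, and Zhou [9] gave sublinear and linear global rates for unconstrained BFGS without strong convexity. Jin and Yu [13] gave global superlinear rates under linear equality constraints, and they list inequality constraints as future work.

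The update has to be changed if all convex problems are to be covered, since the BFGS formula is undefined on linear programs. It is also unstable near a singular Hessian. For example, take $H=\operatorname{diag}(1,0)$, $M=\operatorname{diag}(1,t)$, the step $\delta=(t,1)^\top$, and the exact gradient difference $H\delta$. As $t\downarrow0$, the matrix $M$ tends to $H$ while its update tends to $\operatorname{diag}(2,0)$.

We therefore update $M+\rho I$ for a fixed $\rho>0$, subtract the shift, and clip the eigenvalues. This can be seen as a structured update in the sense of [7]. Shifted secant pairs appear in [15, 18], and spectral constraints on learned Hessians in [12]. The useful fact here is that clipping does not increase the potential of Byrd and Nocedal [6].

A second difficulty appears when $\mu\to0$. If the active gradients are dependent, the Jacobian of $F_0$ is singular at the solutions. The matrix to be approximated then depends on which multiplier the iterates approach. We control the multiplier by a weighted least squares estimate, of the kind used in [5]. We show that a step that reduces $\mu$ improves the relative accuracy of the active slacks, whatever the quality of the current matrix. This makes the secant errors square summable, and the Dennis–Moré condition [8] follows.

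Section 2 describes the iteration for fixed $\mu$. Section 3 proves its global convergence, and section 4 its q-superlinear convergence when the barrier Hessian is nonsingular. Section 5 presents the overall algorithm. Our main result is Theorem 6.5, which gives its q-superlinear convergence under strict complementarity and second order sufficiency. Both rate results require Hessians that are Hölder continuous at the limit point.

## 2. The shifted algorithm for the barrier problem.

Norms are Euclidean. We write $a\lesssim b$ or $a=O(b)$ for a bound with a constant independent of the iteration, and $a\asymp b$ when $a\lesssim b\lesssim a$. The letter $K$ denotes such a constant.

*Assumption* 2.1. (i) The functions $f$ and $-c_i$ are convex on $\mathbb R^n$ and have locally Lipschitz gradients. (ii) Some point satisfies $c(x)>0$. (iii) The solution set of (1.1) is nonempty and bounded.

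Part (iii) follows from the strong convexity assumed in [3]. Under Assumption 2.1, the barrier function $\varphi_\mu=f-\mu\sum_i\log c_i$ has compact level sets in $\{c>0\}$ (see [11, Lemma 12] or [3, Lemma 2.3]). The solutions of (1.2) are the pairs $\hat z_\mu=(\hat x_\mu,\hat\lambda_\mu)$ in which $\hat x_\mu$ minimizes $\varphi_\mu$ and $\hat\lambda_\mu=\mu C(\hat x_\mu)^{-1}e$.

Set $h(t)=t-1-\log t$ and $\pi=C(x)\lambda/\mu$. We use the merit function of [1, 3], normalized by a constant that the algorithm does not need:

$$\psi_\mu(z)=\varphi_\mu(x)-\min\varphi_\mu+\mu\sum_ih(\pi_i).$$

It is nonnegative, vanishes exactly at the solutions of (1.2), and has compact level sets in $\mathcal Z$.

For the solution $d$ of (1.3), put $u_i=\nabla c_i(x)^\top d^x/c_i(x)$ and $v_i=d^\lambda_i/\lambda_i$. Then (1.3) gives

$$u_i+v_i=\frac1{\pi_i}-1,\qquad (N+S)d^x=-\nabla\varphi_\mu(x),\qquad S:=\nabla c\,\Lambda C^{-1}\nabla c^\top. \tag{2.1}$$

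Differentiating $\psi_\mu$ along $d$ yields, as in [3, Lemma 2.6],

$$Q:=-\nabla\psi_\mu(z)^\top d=(d^x)^\top Nd^x+\sum_ic_i\lambda_i\big(u_i^2+(u_i+v_i)^2\big). \tag{2.2}$$

Thus $Q>0$ unless $d=0$.

We now define the update. Given two iterates $z$ and $z^+$, let

$$\delta=x^+-x,\qquad\gamma=\nabla\ell(x^+,\lambda^+)-\nabla\ell(x,\lambda^+).$$

Convexity gives $\gamma^\top\delta\ge0$. For $M\succeq0$, put $B=M+\rho I$, $\tilde\gamma=\gamma+\rho\delta$, and

$$B'=B-\frac{B\delta\delta^\top B}{\delta^\top B\delta}+\frac{\tilde\gamma\tilde\gamma^\top}{\tilde\gamma^\top\delta},\qquad M^+=\Pi_\beta(B'-\rho I). \tag{2.3}$$

We set $B'=B$ if $\delta=0$. The map $\Pi_\beta$ keeps the eigenvectors and replaces each eigenvalue by the nearest point of $[0,\beta]$. Since $\tilde\gamma^\top\delta\ge\rho\|\delta\|^2$, the matrix $B'$ is well defined and positive definite.

The constants $\rho>0$, $\omega\in(0,\frac12)$, and $0<\tau<\tau'<1$ are fixed throughout.

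**ALGORITHM $S_\mu$** (for solving (1.2); one iteration).

0. The data are $z\in\mathcal Z$, $M\succeq0$, $\nu\in(0,1]$, and $\beta\in(0,\infty]$.
1. Solve (1.3) with $N=M+\nu I$.
2. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$ until $z+\alpha d\in\mathcal Z$ and
$$\psi_\mu(z+\alpha d)\le\psi_\mu(z)-\omega\alpha Q. \tag{2.4}$$
 Set $z^+=z+\alpha d$.
3. Compute $M^+$ by (2.3).

Apart from the choice of $N$, this is the iteration of [3].

## 3. The global convergence of Algorithm $S_\mu$.

In this section and the next, $\mu$ is fixed and $(z_k,M_k)$ denotes the sequence generated by Algorithm $S_\mu$. We assume that no iterate solves (1.2) exactly. For global convergence, a trace estimate is all that we need from the update.

LEMMA 3.1. *Suppose that $\gamma_k^\top\delta_k\ge0$ and $\|\gamma_k\|\lesssim\|\delta_k\|$. Then there is a constant $K$ such that $\|M_k\delta_k\|\le K\|\delta_k\|$ for infinitely many $k$.*

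*Proof.* We may assume that $\delta_k\neq0$ for all large $k$. The ratio $\|\tilde\gamma_k\|^2/\tilde\gamma_k^\top\delta_k$ is bounded, and clipping raises the trace by at most $n\rho$. Also $\|B\delta\|^2/\delta^\top B\delta\ge\|B\delta\|/\|\delta\|$. Hence

$$0\le\operatorname{tr}M_{k+1}\le\operatorname{tr}M_k-\frac{\|B_k\delta_k\|}{\|\delta_k\|}+K.$$

The averages of $\|B_k\delta_k\|/\|\delta_k\|$ are therefore bounded, and the result follows. ∎

THEOREM 3.2. *Suppose that Assumption 2.1 holds and that $\nu_k\ge\min(\bar\nu,\|F_\mu(z_k)\|)$ for some $\bar\nu>0$. Then $\{z_k\}$ stays in a compact subset of $\mathcal Z$, $\psi_\mu(z_k)\to0$, and $F_\mu(z_k)\to0$.*

*Proof.* The iterates stay in a level set of $\psi_\mu$, so Lemma 3.1 applies. Suppose that the decreasing sequence $\psi_\mu(z_k)$ has a positive limit. By compactness, $\|F_\mu(z_k)\|$ and $\nu_k$ are bounded away from zero. Then (2.2) gives $\|d_k\|^2\lesssim Q_k\lesssim\|d_k\|$, so $\{d_k\}$ is bounded.

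The gradient of $\psi_\mu$ is Lipschitz on a compact neighborhood of the level set contained in $\mathcal Z$. Since $Q_k\gtrsim\|d_k\|^2$, all step-sizes below a fixed positive number are acceptable. Hence $\alpha_k\gtrsim1$.

For the indices given by Lemma 3.1, (1.3) implies $\|d_k\|\gtrsim\|F_\mu(z_k)\|\gtrsim1$. So $\psi_\mu$ decreases by a fixed amount infinitely often, which is impossible. Thus $\psi_\mu(z_k)\to0$, and every limit point solves (1.2). ∎

## 4. The q-superlinear convergence of Algorithm $S_\mu$.

The next lemma replaces [3, Lemma 4.3]. The target matrix may be singular. Moreover, summability of the secant errors is needed only at the iterations where the approximation is already good, so no preliminary proof of r-linear convergence is required.

For a matrix $H$, define

$$\varepsilon_k=\frac{\|\gamma_k-H\delta_k\|}{\|\delta_k\|},\qquad\eta_k=\frac{\|(M_k-H)\delta_k\|}{\|\delta_k\|}, \tag{4.1}$$

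both being zero if $\delta_k=0$.

LEMMA 4.1. *Let $H\succeq0$. Let $\{M_k\}$ be generated by (2.3) from $M_1\succeq0$, with $\gamma_k^\top\delta_k\ge0$, and with $\beta_k\ge\|H\|$ for large $k$. Suppose that $\varepsilon_k\to0$ and that, for some $\bar\eta>0$,*

$$\sum_{k:\ \eta_k\le\bar\eta}\varepsilon_k^2<\infty.$$

*Then $\sum_k\eta_k^2<\infty$.*

*Proof.* Put $G=H+\rho I$ and use the potential of [6],

$$D(B)=\operatorname{tr}(G^{-1}B)-\log\det(G^{-1}B)-n\ge0.$$

Take $k$ large and drop the index.

We first show that $D(M^++\rho I)\le D(B')$. Let $b_i$ be the eigenvalues of $B'$ and $w_i$ corresponding orthonormal eigenvectors. Up to a constant,

$$D(B')=\sum_i(g_ib_i-\log b_i),\qquad g_i=w_i^\top G^{-1}w_i.$$

The convex function $b\mapsto g_ib-\log b$ is minimal at $1/g_i$, which lies in $[\rho,\rho+\beta]$. Projecting $b_i$ onto this interval therefore does not increase it.

Now let $\delta\ne0$ and set

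$$\bar B=G^{-1/2}BG^{-1/2},\qquad\bar\delta=\frac{G^{1/2}\delta}{\|G^{1/2}\delta\|},\qquad\bar\gamma=\frac{G^{-1/2}\tilde\gamma}{\|G^{1/2}\delta\|}.$$

Write $a=\bar\delta^\top\bar B\bar\delta$, $b=\|\bar B\bar\delta\|^2/a\ge a$, and $r=\bar\gamma^\top\bar\delta$. Taking the trace in (2.3) and using $\det B'/\det B=r/a$, we obtain (see [6] and also [14, Lemma 2])

$$D(B')-D(B)=-\big[b-a+h(a)\big]+\Big[\frac{\|\bar\gamma\|^2-r^2}{r}+h(r)\Big].$$

We have $\|\bar\gamma-\bar\delta\|\le\varepsilon/\rho$ and $\|\bar\gamma\|^2-r^2\le\|\bar\gamma-\bar\delta\|^2$. So the second bracket is $O(\varepsilon^2)$.

If the first bracket is at most $1$, then $a\le4$, and

$$\frac{\eta^2}{\|G\|^2}\le\|\bar B\bar\delta-\bar\delta\|^2=a(b-a)+(a-1)^2\lesssim b-a+h(a).$$

Consequently, for all large $k$,

$$D(B_{k+1})\le D(B_k)-K^{-1}\min(1,\eta_k^2)+K\varepsilon_k^2.$$

When $\eta_k>\bar\eta$ and $k$ is large, the last term is at most half of the preceding one in absolute value. At the other indices it is summable. Summation gives $\sum_k\min(1,\eta_k^2)<\infty$, which proves the lemma. ∎

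We say that the data are *Hölder smooth* at $\bar x$ if $f$ and $c$ are $C^2$ near $\bar x$ and, for some $\chi\in(0,1]$, their Hessians at $x$ and at $\bar x$ differ by $O(\|x-\bar x\|^\chi)$.

THEOREM 4.2. *Suppose that Assumption 2.1 holds, that the data are Hölder smooth at a minimizer $\hat x_\mu$ of $\varphi_\mu$, and that $\nabla^2\varphi_\mu(\hat x_\mu)$ is nonsingular. Take $\nu_k=\min(1,\|F_\mu(z_k)\|)$ and $\beta_k=\infty$. Then, for any $z_1\in\mathcal Z$ and $M_1\succeq0$, we have $\alpha_k=1$ for large $k$, and $z_k\to\hat z_\mu$ q-superlinearly. More precisely,*

$$\sum_k\frac{\|z_{k+1}-\hat z_\mu\|^2}{\|z_k-\hat z_\mu\|^2}<\infty.$$

*Proof.* The minimizer is unique, so $\zeta_k:=z_k-\hat z_\mu\to0$ by Theorem 3.2. The Jacobian $F'_\mu(\hat z_\mu)$ is nonsingular, because the Schur complement of its block $C$ is $\nabla^2\varphi_\mu(\hat x_\mu)$. The matrix $\Psi=\nabla^2\psi_\mu(\hat z_\mu)$ is positive definite, since its quadratic form is $(d^x)^\top\nabla^2\varphi_\mu(\hat x_\mu)d^x+\mu\|u+v\|^2$.

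Use (4.1) with $H=\nabla^2\ell(\hat z_\mu)$, and put $\theta_k=\eta_k+\|\zeta_k\|^\chi$. As $\nu_k\lesssim\|\zeta_k\|$, the system (1.3) gives

$$F_\mu'(\hat z_\mu)(\zeta_k+d_k)=O\big(\theta_k(\|d_k\|+\|\zeta_k\|)\big).$$

Whenever $\theta_k$ is small enough, it follows that

$$\|\zeta_k+d_k\|\lesssim\theta_k\|\zeta_k\|. \tag{4.2}$$

In that case $z_k+d_k\in\mathcal Z$, $\psi_\mu(z_k+d_k)=O(\theta_k^2\|\zeta_k\|^2)$, and

$$\psi_\mu(z_k)=\big(\tfrac12+o(1)\big)\zeta_k^\top\Psi\zeta_k,\qquad Q_k=\big(1+O(\theta_k)+o(1)\big)\zeta_k^\top\Psi\zeta_k.$$

Since $\omega<\frac12$, there is $\bar\eta>0$ such that, for large $k$, the inequality $\eta_k\le\bar\eta$ implies (4.2), $\alpha_k=1$, and $\psi_\mu(z_{k+1})\le\frac12\psi_\mu(z_k)$.

Hölder smoothness and the monotonicity of $\psi_\mu(z_k)$ give

$$\varepsilon_k^2\lesssim(\|\zeta_k\|+\|\zeta_{k+1}\|)^{2\chi}\lesssim\psi_\mu(z_k)^\chi.$$

The right-hand side decreases geometrically along the indices with $\eta_k\le\bar\eta$. Lemma 4.1 therefore gives $\sum\eta_k^2<\infty$. In particular $\eta_k\le\bar\eta$ for all large $k$, so $\zeta_k\to0$ geometrically and $\sum\theta_k^2<\infty$. The conclusion follows from (4.2). ∎

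The hypotheses of [3, Theorem 4.4] imply those of Theorem 4.2. The theorem also covers every problem satisfying Assumption 2.1 whose functions are affine or quadratic. Indeed, along a null vector of $\nabla^2\varphi_\mu(\hat x_\mu)$ all these functions would be constant, contradicting Assumption 2.1(iii).

## 5. The overall primal-dual algorithm.

For $c(x)>0$ and $\mu>0$, let $\tilde\lambda(x,\mu)$ be the unique solution of the linear least squares problem

$$E(x,\mu)^2:=\min_{\lambda\in\mathbb R^m}\ \|\nabla\ell(x,\lambda)\|^2+\frac1\mu\|C(x)\lambda-\mu e\|^2. \tag{5.1}$$

Put $\kappa(\mu)=1+|\log\mu|$. The algorithm starts from any point of $\mathcal Z$, any $M_1\succeq0$, and any $\mu_1\in(0,1)$.

**ALGORITHM $S$** (for solving (1.1); iteration $k$).

0. The data are $(x_k,\lambda)\in\mathcal Z$, $M_k\succeq0$, and $\mu_k$.
1. If $E(x_k,\mu_k)\le\mu_k^{3/4}$, set
$$\lambda_k=\tilde\lambda(x_k,\mu_k),\qquad s_k=\|\nabla\ell(x_k,\lambda_k)\|+\mu_k,\qquad\mu_{k+1}=\min\big(\mu_k/2,\ s_k^{4/3}\big).$$
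 Otherwise set $\lambda_k=\lambda$ and $\mu_{k+1}=\mu_k$.
2. From $z_k=(x_k,\lambda_k)$ and $M_k$, perform one iteration of Algorithm $S_\mu$ with $\mu=\mu_{k+1}$, $\beta=\kappa(\mu)$, and $\nu=1/\kappa(\mu)$. Pass the resulting point $z_k^+=(x_{k+1},\lambda_k^+)$ and matrix $M_{k+1}$ to the next iteration.

Each iteration evaluates $\nabla f$ and $\nabla c$ at one new point. It also solves two linear systems and computes one spectral decomposition.

We call $k$ a *reduction* if the test of Step 1 succeeds. A pair $(z,\mu)$ with $\mu<1$ is called *centered* if

$$z\in\mathcal Z,\qquad\|\nabla\ell(z)\|\le\mu^{3/4},\qquad\|\pi-e\|\le\mu^{1/4}.$$

At a reduction the two inequalities hold for $(z_k,\mu_k)$. The second one forces $\lambda_k>0$, so this pair is centered and Step 2 is well defined.

LEMMA 5.1. *Suppose that Assumption 2.1 holds. For any sequence of centered pairs with $\mu\to0$, the points $z$ are bounded and their limit points are primal-dual solutions of (1.1).*

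*Proof.* The convexity of $\ell(\cdot,\lambda)$ gives, for every $x'$,

$$f(x)+\lambda^\top c(x')\le f(x')+\lambda^\top c(x)+\mu^{3/4}\|x-x'\|, \tag{5.2}$$

and we have $\lambda^\top c(x)\le2m\mu$.

Take for $x'$ a solution, and let $R$ exceed the diameter of the solution set. If $\|x-x'\|\ge R$, the point of the segment $[x',x]$ at distance $R$ from $x'$ is feasible. By convexity and (5.2), its objective value is at most $f(x')+2m\mu+R\mu^{3/4}$. If this happened infinitely often, there would be a solution at distance $R$ from $x'$. Hence $x$ is bounded.

Taking $x'$ strictly feasible in (5.2) now bounds $\lambda$. The limit points satisfy the optimality conditions by continuity. ∎

THEOREM 5.2. *Suppose that Assumption 2.1 holds. Then Algorithm $S$ makes infinitely many reductions, and $\mu_k\to0$. Along the reductions, $\{z_k\}$ is bounded and its limit points are primal-dual solutions of (1.1).*

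*Proof.* If reductions ceased, the algorithm would become Algorithm $S_\mu$ with constant $\mu$, $\nu$, and $\beta$. Theorem 3.2 would give $F_\mu(z_k)\to0$, hence $E(x_k,\mu)\to0$, and the test would succeed. So there are infinitely many reductions. Each of them at least halves $\mu$, and Lemma 5.1 applies. ∎

## 6. The q-superlinear convergence of Algorithm $S$.

Throughout this section we make Assumption 2.1 and the following one.

*Assumption* 6.1. The data are Hölder smooth at a solution $\hat x$ of (1.1), with active set $\mathcal A=\{i:c_i(\hat x)=0\}$. Some associated multiplier $\lambda^\circ$ satisfies $\lambda^\circ_i>0$ for all $i\in\mathcal A$, and $\nabla^2\ell(\hat x,\lambda^\circ)$ is positive definite on

$$T=\{y:\nabla c_i(\hat x)^\top y=0\text{ for }i\in\mathcal A\}.$$

By Assumption 2.1(ii), the multipliers form a compact set. Its analytic center $\hat\lambda$ is the unique maximizer of $\sum_{i\in\mathcal A}\log\lambda_i$ on that set. Put $\hat z=(\hat x,\hat\lambda)$ and $H=\nabla^2\ell(\hat z)$. Let $A$ have the columns $\hat\lambda_i\nabla c_i(\hat x)$, $i\in\mathcal A$, and let $P$ be the orthogonal projector onto $\ker A$. Statements indexed by $\mathcal A$ are void if $\mathcal A$ is empty.

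Since $\nabla^2f$ and the $-\nabla^2c_i$ are positive semidefinite, $H$ dominates a positive multiple of $\nabla^2\ell(\hat x,\lambda^\circ)$. The optimality condition for $\hat\lambda$ provides a vector $q$ with $\nabla c_i(\hat x)^\top q=1/\hat\lambda_i$ for $i\in\mathcal A$. Thus

$$H+AA^\top\succ0,\qquad A^\top q=e,\qquad PA^\top=0,\qquad\|b\|\lesssim\|Pb\|+\|Ab\|\ \text{ for all }b. \tag{6.1}$$

Let $x=\hat x+y$ be feasible and near $\hat x$. Then

$$f(x)-f(\hat x)=\tfrac12y^\top Hy+o(\|y\|^2)+\hat\lambda^\top c(x),$$

and $\hat\lambda^\top c(x)\ge\sum_i(\hat\lambda_ic_i(x))^2=\|A^\top y\|^2+o(\|y\|^2)$. Hence

$$f(x)-f(\hat x)\gtrsim\|x-\hat x\|^2. \tag{6.2}$$

By convexity, $\hat x$ is the only solution, and every feasible minimizing sequence tends to it.

From now on, *all constants are independent of $\mu$*, and estimates involving $\mu$ are asserted for $\mu$ small enough. We abbreviate $\kappa=\kappa(\mu)$ and use repeatedly that $\kappa^j\mu^\epsilon\to0$ for all $j$ and all $\epsilon>0$. We also write

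$$s=\|\nabla\ell(z)\|+\mu,\qquad\xi_i=\lambda_i/\hat\lambda_i-1\quad(i\in\mathcal A).$$

The first lemma locates the centered points. Its convergence argument is that of McLinden [17], as adapted in [3]. For estimates of the central path itself, see also [22].

LEMMA 6.2. (i) *If $z\in\mathcal Z$ is close enough to $\hat z$ and $C(x)\lambda\le2\mu e$, then $\|x-\hat x\|+\|A\xi\|\lesssim s$.*

(ii) *Centered pairs satisfy $z\to\hat z$ as $\mu\to0$, and*

$$\|z-\hat z\|\lesssim\|\pi-e\|+s^2/\mu\lesssim\mu^{1/4}.$$

*In particular, $\|\hat z_\mu-\hat z\|\lesssim\mu$.*

*Proof.* (i) Put $y=x-\hat x$. We have $c_i(x)\lesssim\mu$ for $i\in\mathcal A$ and $\lambda_i\lesssim\mu$ for $i\notin\mathcal A$. Therefore, as $z\to\hat z$,

$$A^\top y=O(\mu+\|y\|^2),\qquad\nabla\ell(z)=Hy-A\xi+O(\mu)+o(\|y\|). \tag{6.3}$$

The first relation bounds the component of $y$ orthogonal to $T=\ker A^\top$. Multiply the second by the component $y_T$ of $y$ in $T$. Since $H$ is positive definite on $T$, we obtain $\|y_T\|\lesssim s+o(\|y\|)$. Thus $\|y\|\lesssim s$, and (6.3) gives $\|A\xi\|\lesssim s$.

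(ii) By Lemma 5.1, $x\to\hat x$ and $\lambda$ is bounded. Inequalities (5.2) and (6.2) give $\|y\|^2\lesssim\mu+\mu^{3/4}\|y\|$, so $\mu^{3/4}\|y\|=o(\mu)$. Insert $f(x)-f(\hat x)\ge\hat\lambda^\top c(x)$ in (5.2), with $x'=\hat x$, and divide by $\mu$:

$$\sum_{i\in\mathcal A}\pi_i\frac{\hat\lambda_i}{\lambda_i}+\sum_{i\notin\mathcal A}\pi_i\frac{c_i(\hat x)}{c_i(x)}\le m+o(1).$$

Every limit point $\lambda'$ of $\lambda$ is thus a multiplier that is positive on $\mathcal A$ and satisfies $\sum_{\mathcal A}\hat\lambda_i/\lambda_i'\le|\mathcal A|$. The arithmetic-geometric mean inequality gives $\prod_{\mathcal A}\lambda_i'\ge\prod_{\mathcal A}\hat\lambda_i$. Hence $\lambda'=\hat\lambda$.

Part (i) now applies, and for $i\in\mathcal A$,

$$\frac{\pi_i}{1+\xi_i}=\frac{\hat\lambda_ic_i(x)}\mu=\frac{(A^\top y)_i}\mu+O(s^2/\mu).$$

The left-hand side is $1-\xi_i+O(\|\pi-e\|+\|\xi\|^2)$. Applying $P$, which annihilates $e$ and $A^\top y$, we get

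$$\|P\xi\|\lesssim\|\pi-e\|+\|\xi\|^2+s^2/\mu.$$

The first bound follows from (i), (6.1), $\xi\to0$, and $\mu\le s\le s^2/\mu$. The second follows from $s\le2\mu^{3/4}$. Finally, $(\hat z_\mu,\mu)$ is centered, with $\pi=e$ and $s=\mu$. ∎

Next we study the iterations between two reductions. Fix a solution $\hat z_\mu$ of (1.2) for each $\mu$, and define

$$t_i=\frac{c_i(x)}{c_i(\hat x_\mu)},\qquad W_\mu(z)=\|x-\hat x_\mu\|^2+\mu\|t-e\|^2+\mu\|\pi-e\|^2.$$

Direct substitution gives the identity

$$\psi_\mu(z)=\big[\ell(x,\hat\lambda_\mu)-\ell(\hat z_\mu)\big]+\mu\sum_ih(t_i)+\mu\sum_ih(\pi_i), \tag{6.4}$$

in which all terms are nonnegative.

LEMMA 6.3. *Let $z\in\mathcal Z$ satisfy $\min(\psi_\mu(z),W_\mu(z))\le\mu^{5/4}$.*

(i) *We have $\psi_\mu(z)\asymp W_\mu(z)$, $\|z-\hat z\|\lesssim\mu^{1/8}$, and*

$$E(x,\mu)^2\lesssim\|x-\hat x_\mu\|^2+\mu\|t-e\|^2. \tag{6.5}$$

(ii) *If $\kappa^{-1}I\preceq N\preceq2\kappa I$, an iteration of Algorithm $S_\mu$ from $z$ gives*

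$$\psi_\mu(z^+)\le\Big(1-\frac1{K\kappa^2}\Big)\psi_\mu(z).$$

*Proof.* (i) We claim that $t\to e$, $\pi\to e$, and $x\to\hat x$ as $\mu\to0$. This is clear if $W_\mu\le\mu^{5/4}$. If $\psi_\mu\le\mu^{5/4}$, the first two limits follow from (6.4). Moreover,

$$f(x)-f(\hat x_\mu)\le\psi_\mu(z)+\mu\sum_i(t_i-1)=O(\mu),$$

which gives the third.

Put $y=x-\hat x_\mu$. The bracket in (6.4) equals $\frac12y^\top Hy+o(\|y\|^2)$, so $\psi_\mu\lesssim W_\mu$. Since $c_i(\hat x_\mu)\lesssim\mu$ on $\mathcal A$, we also have $A^\top y=O(\mu\|t-e\|)+o(\|y\|)$. By (6.1),

$$\|y\|^2\lesssim y^\top Hy+\|A^\top y\|^2\lesssim\psi_\mu(z)+o(\|y\|^2).$$

Hence $W_\mu\lesssim\psi_\mu$. The bound on $z-\hat z$ follows from $\lambda_i=(\hat\lambda_\mu)_i\pi_i/t_i$ and Lemma 6.2. To obtain (6.5), take $\lambda=\hat\lambda_\mu$ in (5.1).

(ii) By (2.2),

$$\|d^x\|^2+\mu\|u\|^2+\mu\|v\|^2\lesssim\kappa Q. \tag{6.6}$$

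We first compare $Q$ with $\psi_\mu$. We have

$$\nabla\varphi_\mu(x)^\top d^x=\nabla\ell(x,\hat\lambda_\mu)^\top d^x+\mu(t-e)^\top u=O\big((\kappa QW_\mu)^{1/2}\big).$$

Since $Q=-\nabla\varphi_\mu(x)^\top d^x+\mu\sum_i(1-\pi_i)^2/\pi_i$, this implies $Q\lesssim\kappa W_\mu$. Thus both sides of (6.6) are $o(\mu)$.

For a bound in the other direction, note that $c_i(x)\gtrsim\mu$ for all $i$. Therefore

$$\frac{\nabla c_i(x)^\top y}{c_i(x)}=1-\frac1{t_i}+O(\|y\|^2/\mu),$$

and so $y^\top(N+S)y\lesssim\kappa W_\mu$. Convexity, (2.1), and the Cauchy–Schwarz inequality yield

$$\varphi_\mu(x)-\varphi_\mu(\hat x_\mu)\le-(d^x)^\top(N+S)y\lesssim(\kappa QW_\mu)^{1/2}.$$

Also $\mu\sum_ih(\pi_i)\lesssim Q$ by (2.1) and (2.2). With (i), we conclude that $\psi_\mu(z)\lesssim\kappa Q$.

Finally, for $0\le\alpha\le1$,

$$c_i(x+\alpha d^x)=c_i(x)\big(1+\alpha u_i+O(\alpha^2\|d^x\|^2/\mu)\big),\qquad\lambda_i+\alpha d_i^\lambda=\lambda_i(1+\alpha v_i).$$

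The relative changes are $o(1)$, so $z+\alpha d\in\mathcal Z$. Up to a constant,

$$\psi_\mu=f+\lambda^\top c-2\mu\sum_i\log c_i-\mu\sum_i\log\lambda_i.$$

Expanding each term and using (6.6), we get

$$\psi_\mu(z+\alpha d)\le\psi_\mu(z)-\alpha Q+K\kappa\alpha^2Q.$$

The accepted step-size is therefore $\gtrsim1/\kappa$, and the decrease is $\gtrsim Q/\kappa\gtrsim\psi_\mu(z)/\kappa^2$. ∎

For $k\ge2$, the matrix $N$ used by Algorithm $S$ satisfies the bounds in (ii), with $\mu=\mu_{k+1}$. The next lemma, which is the central step of the analysis, uses no other information on $N$.

LEMMA 6.4. *Let $k$ be a sufficiently large reduction, and put $\mu=\mu_{k+1}$. Then $s_k\lesssim\mu^{3/4}$ and $\alpha_k=1$. At the point $z_k^+$, with $t$ and $\pi$ computed for this $\mu$,*

$$\|t-e\|\lesssim\mu^{3/8},\qquad\|\pi-e\|\lesssim\mu^{3/16},\qquad\psi_\mu(z_k^+)\le\mu^{5/4}.$$

*Proof.* Write

$$z=z_k,\qquad\mu_-=\mu_k,\qquad\sigma=\mu/\mu_-\le\tfrac12,\qquad p=\mu_-^{1/4},\qquad\pi^-=C(x)\lambda/\mu_-.$$

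Either $\mu=s_k^{4/3}$, or $\mu=\mu_-/2$ and $s_k\le2\mu_-^{3/4}$. In both cases $\mu_-\le s_k\lesssim\mu^{3/4}$. With Lemma 6.2, we obtain

$$\|x-\hat x\|+\|A\xi\|+\|\nabla\ell(z)\|\lesssim\mu^{3/4},\qquad\|\xi\|+\|\pi^--e\|\lesssim p\lesssim\mu^{3/16}. \tag{6.7}$$

*Step 1: rescaling the linear system.* Let $\bar A$ have the columns $\hat\lambda_i\nabla c_i(x)$, $i\in\mathcal A$, so that $\bar A=A+O(\mu^{3/4})$. Define $b$ and $w$ by

$$d_i^\lambda=\sigma\hat\lambda_ib_i\quad(i\in\mathcal A),\qquad w=x+d^x-\hat x-\mu q.$$

Note that $w=d^x+O(\mu^{3/4})$.

For $i\notin\mathcal A$, we have $\lambda_i\lesssim\mu_-$, $|u_i|\lesssim\|d^x\|$, and $v_i=\sigma/\pi_i^--1-u_i$. The first block of (1.3) therefore reads

$$Nd^x=\sigma\bar Ab+O\big(\mu^{3/4}(1+\|d^x\|)\big). \tag{6.8}$$

For $i\in\mathcal A$, expanding $c_i(\hat x)=0$ about $x$ and using $A^\top q=e$ gives

$$\hat\lambda_i\big(c_i(x)+\nabla c_i(x)^\top d^x\big)=(\bar A^\top w)_i+\mu+O(\mu^{3/2}). \tag{6.9}$$

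By the second block of (1.3), the left-hand side equals

$$\frac\mu{1+\xi_i}-\frac{\mu\,\pi_i^-b_i}{(1+\xi_i)^2}.$$

Since $\mu^{1/2}\le p^2$, it follows that

$$\bar A^\top w=-\mu\big(\xi+b+O(p^2+p\|b\|)\big). \tag{6.10}$$

*Step 2: the size of the primal step.* By (6.10), (6.7), and completion of the square,

$$\sigma b^\top\bar A^\top w\le\sigma\mu\big(-\tfrac12\|b\|^2+Kp\|b\|\big)\lesssim\sigma\mu p^2\le\mu^{3/2}.$$

Multiplying (6.8) by $w$ then gives

$$\kappa^{-1}\|d^x\|^2\lesssim\mu^{3/2}+\kappa\mu^{3/4}\|d^x\|+\mu^{3/4}\|d^x\|^2.$$

The last term can be absorbed on the left. Hence

$$\|d^x\|+\|w\|\lesssim\kappa^2\mu^{3/4}. \tag{6.11}$$

*Step 3: the new slacks and multipliers.* Apply $P$ to (6.10). Since $PA^\top=0$ and $(\bar A-A)^\top w=O(\kappa^2\mu^{3/2})$,

$$\|P(\xi+b)\|\lesssim p^2+p\|b\|+\kappa^2\mu^{1/2}.$$

Next, $\mu^{3/4}/\sigma=\mu_-\mu^{-1/4}\lesssim\mu^{1/2}$. So (6.7), (6.8), and (6.11) give

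$$\|A(\xi+b)\|\lesssim\kappa^3\mu^{1/2}+p\|b\|.$$

By (6.1), $\|\xi+b\|\lesssim p^2+p\|b\|+\kappa^3\mu^{1/2}$. As $\|\xi\|\lesssim p$ and $\kappa^3\mu^{1/2}\lesssim\mu^{3/8}\le p$, we deduce that

$$\|b\|\lesssim p,\qquad\|\xi+b\|\lesssim\mu^{3/8}.$$

For $i\in\mathcal A$, relations (6.9)–(6.11) now yield

$$\hat\lambda_ic_i(x+d^x)=\mu\big(1+O(\mu^{3/8})\big),\qquad\lambda_i+d_i^\lambda=\hat\lambda_i\big(1+O(p)\big).$$

For $i\notin\mathcal A$, we have $c_i(x+d^x)=c_i(\hat x)+O(\kappa^2\mu^{3/4})$ and

$$c_i(x)(\lambda_i+d^\lambda_i)=\mu-\mu_-\pi_i^-u_i=\mu\big(1+O(\kappa^2\mu^{1/2})\big).$$

Thus $z+d\in\mathcal Z$. Since $\hat z_\mu=\hat z+O(\mu)$, the stated bounds on $t$ and $\pi$ hold at $z+d$. Therefore $W_\mu(z+d)\lesssim\mu^{11/8}$, and Lemma 6.3(i) gives $\psi_\mu(z+d)\le\mu^{5/4}$.

*Step 4: the line-search.* We have $u_i+v_i=\sigma-1+o(1)$ for all $i$. Moreover, $v_i=o(1)$ for $i\in\mathcal A$, $u_i=o(1)$ for $i\notin\mathcal A$, and $(d^x)^\top Nd^x=o(\mu_-)$. With $m'=m+|\mathcal A|$, formula (2.2) becomes

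$$Q=\mu_-\big(m'(1-\sigma)^2+o(1)\big).$$

In (6.4), evaluated at $z$, the $m$ numbers $\pi_i$ and the numbers $t_i$ with $i\in\mathcal A$ all have the form $(1+o(1))/\sigma$. Hence

$$\psi_\mu(z)\ge\mu_-\big(m'(1-\sigma+\sigma\log\sigma)-o(1)\big).$$

On $(0,1]$ we have $1-\sigma+\sigma\log\sigma\ge\frac12(1-\sigma)^2$. Since $\psi_\mu(z+d)=o(\mu_-)$, $\sigma\le\frac12$, and $\omega<\frac12$, condition (2.4) holds with $\alpha=1$. ∎

We can now prove the main result. Let $\mathcal S$ denote the set of primal-dual solutions of (1.1).

THEOREM 6.5. *Suppose that Assumptions 2.1 and 6.1 hold. Then Algorithm $S$, from any admissible starting data, has the following properties.*

(i) *Every sufficiently large $k$ is a reduction, and $\alpha_k=1$.*

(ii) *For large $k$, $s_k\asymp\|x_k-\hat x\|+\mu_k\asymp\operatorname{dist}(z_k,\mathcal S)$, and the ratios $s_{k+1}/s_k$ are square summable. In particular, $\operatorname{dist}(z_k,\mathcal S)\to0$ q-superlinearly, and $\operatorname{dist}(z_k,\mathcal S)\le(K/k)^{k/2}$.*

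(iii) *The whole sequence $\{z_k\}$ converges to the analytic center $\hat z$, with $\|z_k-\hat z\|\lesssim s_k^{1/4}$.*

(iv) *If $\mathcal A\ne\emptyset$, then $x_k\to\hat x$ q-superlinearly. If the multiplier is unique, which includes the case $\mathcal A=\emptyset$, then $z_k\to\hat z$ q-superlinearly.*

*Proof.* *Step 1: the Dennis–Moré condition.* Let $k_1<k_2<\cdots$ be the reductions, and put $\mu^j=\mu_{k_j+1}$. For large $j$, Lemma 6.4 shows that iteration $k_j$ ends in the set $\{\psi_{\mu^j}\le(\mu^j)^{5/4}\}$. The iterates remain there until the next reduction.

By Lemma 6.3(i), the test of Step 1 succeeds as soon as $\psi_{\mu^j}\le(\mu^j)^{3/2}/K$. Lemma 6.3(ii) therefore gives

$$k_{j+1}-k_j\lesssim\kappa(\mu^j)^3.$$

For $k_j\le k<k_{j+1}$, Lemma 6.3(i) and (6.7) give $\|x_k-\hat x\|+\|z_k^+-\hat z\|\lesssim(\mu^j)^{1/8}$. With the notation (4.1), it follows that $\varepsilon_k\lesssim(\mu^j)^{\chi/8}$. Since $\mu^{j+1}\le\mu^j/2$,

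$$\sum_k\varepsilon_k^2\lesssim1+\sum_j\kappa(\mu^j)^3(\mu^j)^{\chi/4}<\infty.$$

As $\beta_k\to\infty$, Lemma 4.1 gives $\sum\eta_k^2<\infty$. In particular, $\theta_k:=\eta_k+\varepsilon_k+\nu_k\to0$.

*Step 2: a reduction is followed by a reduction.* At a large reduction $k$, the step-size is one. The first block of (1.3) then gives

$$\nabla\ell(z_k^+)=\gamma_k-(M_k+\nu_kI)\delta_k,$$

so that $\|\nabla\ell(z_k^+)\|\le\theta_k\|\delta_k\|$. By Lemma 6.4, we may apply Lemma 6.2(i) at $z_k^+$ with $\mu=\mu_{k+1}$. Using $\|\delta_k\|\le\|x_k-\hat x\|+\|x_{k+1}-\hat x\|$ and $\theta_k\to0$, we obtain

$$\|x_{k+1}-\hat x\|\lesssim\theta_ks_k+\mu_{k+1}. \tag{6.12}$$

The right-hand side is $o(\mu^{3/4})$. Hence (6.5) and Lemma 6.4 give

$$E(x_{k+1},\mu)^2\lesssim o(\mu^{3/2})+\mu^{7/4}=o(\mu^{3/2}).$$

So $k+1$ is a reduction. This proves (i), and (iii) follows from Lemma 6.2(ii).

*Step 3: equivalence of the error measures.* Drop the index $k$, and put $y=x-\hat x$ and $r=\nabla\ell(z)$. The normal equations of (5.1) are

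$$\nabla c_i(x)^\top r=c_i(x)(\pi_i-1).$$

They imply $A^\top r=O(\mu+\|y\|\|r\|)$. By (6.3), the component of $r$ in $T$ is $O(\|y\|+\mu)$. Hence $s\lesssim\|y\|+\mu$. The reverse inequality comes from Lemma 6.2(i).

The functions $\nabla\ell$ and $\lambda^\top c$ are locally Lipschitz and vanish on $\mathcal S$, and $\lambda^\top c(x)\asymp\mu$. Hence $s\lesssim\operatorname{dist}(z,\mathcal S)$. Conversely, consider the vector with components $\hat\lambda_i(1+(P\xi)_i)$ on $\mathcal A$ and zero elsewhere. It is a multiplier, and its distance to $\lambda$ is $O(\|A\xi\|+\mu)=O(s)$.

*Step 4: the rate.* From Step 3, (6.12), and $\mu_{k+1}\le s_k^{4/3}$, we get

$$s_{k+1}\lesssim\big(\theta_k+s_k^{1/3}\big)s_k.$$

By (i), $\mu_k$ tends to zero at least geometrically. So $\nu_k\lesssim1/k$, and $s_k^{1/3}\lesssim\mu_k^{1/4}$ is square summable. The ratios $s_{k+1}/s_k$ are therefore square summable. The arithmetic-geometric mean inequality, applied to their squares, gives the bound $(K/k)^{k/2}$. This proves (ii).

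If $i\in\mathcal A$, then $\mu_k\lesssim c_i(x_k)\lesssim\|x_k-\hat x\|$, so $\|x_k-\hat x\|\asymp s_k$. If the multiplier is unique, then $\mathcal S=\{\hat z\}$. This proves (iv). ∎

When the multiplier is not unique, Theorem 6.5 gives only r-superlinear convergence of $\lambda_k$. A sharper estimate can be extracted from the derivatives already computed at $x_k$. Let $\bar\lambda_k$ be the unique minimizer on $\{\lambda>0\}$ of the strictly convex coercive function

$$\tfrac12\|\nabla\ell(x_k,\lambda)\|^2+\lambda^\top c(x_k)-s_k\sum_i\log\lambda_i.$$

COROLLARY 6.6. *Suppose that Assumptions 2.1 and 6.1 hold. Then $\|(x_k,\bar\lambda_k)-\hat z\|\asymp s_k$ for large $k$. Hence $(x_k,\bar\lambda_k)$ converges q-superlinearly to the analytic center $\hat z$.*

*Proof.* Drop the index and put $g=-\nabla\ell(x,\bar\lambda)$. Stationarity means that

$$c_i(x)+\nabla c_i(x)^\top g=s/\bar\lambda_i.$$

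Let $(x+g',\lambda')$ solve (1.2) with $\mu=s$. By Lemma 6.2, $g'=O(s)$ and $\lambda'$ is bounded. Hence

$$\nabla\ell(x,\lambda')=O(s),\qquad c_i(x)+\nabla c_i(x)^\top g'=s/\lambda_i'+O(s^2).$$

In particular, $\nabla c(x)(\bar\lambda-\lambda')=g+O(s)$. Multiply this by $g-g'$, and put $R=\|\bar\lambda-\lambda'\|$:

$$(g+O(s))^\top(g-g')=-s\sum_i\frac{(\bar\lambda_i-\lambda_i')^2}{\bar\lambda_i\lambda_i'}+O(s^2R).$$

It follows that

$$\|g\|^2+\frac{sR^2}{1+R}\lesssim s^2(1+R).$$

Thus $R\to0$ and $g=O(s)$. The pair $((x+g,\bar\lambda),s)$ is then centered, with $\nabla\ell(x+g,\bar\lambda)=O(s)$ and $\pi=e+O(s)$. Lemma 6.2(ii) gives $\bar\lambda-\hat\lambda=O(s)$, which proves the upper bound.

For the lower bound, $\|x-\hat x\|\asymp s$ if $\mathcal A\neq\emptyset$. Otherwise $\hat\lambda=0$ and $\bar\lambda_i\asymp s$. ∎

## 7. Discussion.

We close with comments on the hypotheses and on what remains open.

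*The scope of Assumption 6.1.* It requires neither a positive definite Hessian of the Lagrangian nor independent active gradients. For instance, it holds for every linear program with a strictly feasible point and a unique solution, however degenerate that solution is. Linear equality constraints can be eliminated with a null space basis, as in [3, section 6].

*The role of strict complementarity.* This hypothesis cannot be dropped from Theorem 6.5, in line with the results of [19] for Newton steps. Consider minimizing $x^2/2$ subject to $x\ge0$. After the first nonzero step, $M_k=1$. Along the reductions, $\lambda_k/x_k\to1$, and (2.1) gives

$$x_{k+1}\ge\Big(1-\frac1{1+\lambda_k/x_k}\Big)x_k=\big(\tfrac12-o(1)\big)x_k.$$

The convergence is therefore not q-superlinear.

*Open questions.* Our theorems concern the shifted update (2.3), and they say nothing about the unmodified update of [3] at a singular Hessian. For nonisolated primal solutions, Theorem 5.2 gives global convergence of Algorithm $S$, but neither a rate nor convergence to the primal analytic center. The constants in our rates depend on the problem and on the starting data. Making them explicit, and choosing $\rho$ well in practice, would require further work.

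## REFERENCES

[1] K.M. Anstreicher and J.-P. Vial, *On the convergence of an infeasible primal-dual interior-point method for convex programming*, Optim. Methods Softw., 3 (1994), pp. 273–283.

[2] P. Armand, J. Benoist, and D. Orban, *From global to local convergence of interior methods for nonlinear optimization*, Optim. Methods Softw., 28 (2013), pp. 1051–1080.

[3] P. Armand, J.Ch. Gilbert, and S. Jan-Jégou, *A feasible BFGS interior point algorithm for solving convex minimization problems*, SIAM J. Optim., 11 (2000), pp. 199–222.

[4] P. Armand, J.Ch. Gilbert, and S. Jan-Jégou, *A BFGS-IP algorithm for solving strongly convex optimization problems with feasibility enforced by an exact penalty approach*, Math. Program., 92 (2002), pp. 393–424.

[5] R.H. Byrd, M.E. Hribar, and J. Nocedal, *An interior point algorithm for large-scale nonlinear programming*, SIAM J. Optim., 9 (1999), pp. 877–900.

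[6] R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[7] J.E. Dennis, H.J. Martínez, and R.A. Tapia, *Convergence theory for the structured BFGS secant method with an application to nonlinear least squares*, J. Optim. Theory Appl., 61 (1989), pp. 161–178.

[8] J.E. Dennis and J.J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp., 28 (1974), pp. 549–560.

[9] L. Ding, Q. Jin, J. Yang, and B. Zhou, *On the complexity of the BFGS method for smooth convex optimization without strong convexity*, arXiv:2608.16009.

[10] D. Fernández, *A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems*, Math. Program., 137 (2013), pp. 199–223.

[11] A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, John Wiley, New York, 1968.

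[12] R. Jiang, Q. Jin, and A. Mokhtari, *Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence*, in Proceedings of the 36th Conference on Learning Theory, 2023, pp. 1962–1992.

[13] Q. Jin and H. Yu, *Global complexity of quasi-Newton method for linear equality constrained problem*, arXiv:2612.40203.

[14] J. Kumada, N. Marumo, and A. Takeda, *Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[15] D.-H. Li and M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization*, J. Comput. Appl. Math., 129 (2001), pp. 15–35.

[16] H.J. Martínez, Z. Parada, and R.A. Tapia, *On the characterization of Q-superlinear convergence of quasi-Newton interior-point methods for nonlinear programming*, Bol. Soc. Mat. Mexicana, 1 (1995), pp. 137–148.

[17] L. McLinden, *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific J. Math., 88 (1980), pp. 101–161.

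[18] A. Mokhtari and A. Ribeiro, *RES: Regularized stochastic BFGS algorithm*, IEEE Trans. Signal Process., 62 (2014), pp. 6089–6104.

[19] R.D.C. Monteiro and S.J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[20] D. Ralph and S.J. Wright, *Superlinear convergence of an interior-point method despite dependent constraints*, Math. Oper. Res., 25 (2000), pp. 179–194.

[21] L.N. Vicente and S.J. Wright, *Local convergence of a primal-dual method for degenerate nonlinear programming*, Comput. Optim. Appl., 22 (2002), pp. 311–328.

[22] S.J. Wright and D. Orban, *Properties of the log-barrier function on degenerate nonlinear programs*, Math. Oper. Res., 27 (2002), pp. 585–613.

[23] H. Yamashita and H. Yabe, *Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization*, Math. Programming, 75 (1996), pp. 377–397.
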